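# Stationary Policies for Regime-Switching Queueing Networks: Stability at the Optimal Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrival and service statistics of a queueing network often jump between hidden regimes, and a schedule that suits one regime can overload another. The usual response is a controller with memory, which estimates rates or detects changes. We show that stability does not require memory, even when regimes switch as fast as any controller can tolerate, up to a constant factor. We consider multi-hop networks with independent random arrivals and at least two queues, one of which the controller knows how to pause and how to drain. We construct a single stationary policy, that is, a fixed randomized function of the current queue lengths. For every $\epsilon>0$, it keeps all time-averaged backlog moments finite along every sequence of unknown regimes that have capacity slack $\epsilon$ and last at least $C/\epsilon^2$ slots. The policy is not given the rates, the slack or the switching times. Conversely, no history-dependent policy tolerates dwell time $o(\epsilon^{-2})$ in general, and every monotone stationary policy fails on a two-queue example. For known operating costs, and if steering is cheap, a tuned stationary policy also has tracking regret $O(T^{5/6}(S_T+1)^{1/6})$, where $T$ is the horizon and $S_T$ is the number of switches.

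## 1 Introduction

Schedulers rarely know the rates of the systems they control, and those rates can change abruptly.

- *Wireless access.* Mobility and interference change which user benefits from a given channel state.
- *Computing clusters.* A new workload phase changes which server is fast for which job type.

Shi [14] models such changes as a hidden, piecewise-constant regime. That paper shows that no fixed randomized priority stabilizes two regimes with different bottlenecks. It also shows that every stationary policy has linear tracking regret in a two-state example. It concludes that regime adaptivity is structurally necessary, and proposes a mixture of experts whose gate is trained online.

Fixed priorities ignore the queue lengths, so the underlying question remains: *must a controller remember anything in order to keep a network stable while hidden regimes switch?*

### 1.1 Why Regime Switching Seems to Require Memory

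MaxWeight [16] needs no arrival rates, but it does need service rates. When service rates are hidden, the same queue vector can call for opposite schedules in two regimes, and a stationary policy must treat them alike.

Switching adds a second obstacle. To exploit a slack $\epsilon$, a controller may have to test a schedule for about $\epsilon^{-2}$ slots. If $\epsilon$ is unknown, it is natural to lengthen the tests as the backlog grows. But once the backlog is large, each test outlasts the regime it is testing. Stability under switching requires a fast response at every backlog level.

### 1.2 Regime-Switching Queueing Networks

We allow any sequence of regimes, fixed in advance and hidden from the controller. Regimes need not recur or come from a finite set. Each has slack $\epsilon$ and lasts at least $L_{\min}$ slots. We compare the smallest $L_{\min}$ that a stationary policy can tolerate with the smallest that any policy can tolerate.

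### 1.3 Main Contributions and Results

- **Impossibility results (Section 4).** No monotone stationary policy stabilizes both regimes of a two-user downlink (Theorem 1). No policy at all can guarantee stability when $L_{\min}$ is a small multiple of $\epsilon^{-2}$ (Theorem 2).
- **Algorithm: a gate that is never trained (Section 5).** The length of one queue selects the active expert. A fixed partition of the state space replaces that expert when the other queues grow and keeps it while they shrink.
- **Stability at the optimal switching rate (Theorem 4, main result).** One stationary policy is strongly stable whenever $L_{\min}\ge C/\epsilon^2$, for all $\epsilon$ simultaneously. If $\epsilon$ is known, a deterministic version has average backlog $O(\epsilon^{-3})$ (Theorem 3).
- **Tracking regret (Theorem 5).** A tuned stationary policy approaches the minimum operating cost of each regime while remaining stable.

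These results are consistent with the two lower bounds of [14]. They show that the first does not extend beyond restricted policy classes, and that the second need not hold in queueing networks with known operating costs.

## 2 Related work

**Scheduling without rates.** Longest-queue-first is stationary and uses no rates. It is throughput optimal under local pooling [3] and on tree-shaped parallel-server systems, but it can be unstable otherwise [1]. Pedarsani, Walrand and Zhong [12] obtain rate stability by storing and updating an allocation vector. Their proof assumes fixed service rates of product form.

**Learning while scheduling.** MaxWeight and backpressure have been combined with rate estimation in fixed environments [4, 15], and with forgetting or adversarial bandit methods in changing ones [7, 11, 18]. All of these policies keep statistics. Yang, Srikant and Ying [18] obtain backlog $O(1/\epsilon)$, which is smaller than ours. Their nonstationary guarantee assumes slowly varying rates and uses a discount window of order $\epsilon^{-3}$, up to logarithms. We know of no published policy, with or without memory, that is proved strongly stable under abrupt switches at dwell time $O(\epsilon^{-2})$ for all $\epsilon$ at once.

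**Memory and capacity.** Memory is necessary for full capacity when the scheduler sees the queues through a noisy channel [17] or through few messages [6]. Our scheduler sees the queues exactly, and it is the dynamics that are hidden.

**Ideas used here.** Trying candidate controllers in a fixed order goes back to Mårtensson [8] and to Fu and Barmish [5]. Hysteresis is a standard way to make such switching reliable [9]. Those controllers have an internal state. Letting a memoryless agent write to its environment is known from reinforcement learning [13], where the agent is given dedicated memory bits. We have to write to a queue whose dynamics are noisy, unknown and changing. Theorem 2 uses the standard block construction for nonstationary bandits [2]. The backlog-dependent budget in Theorem 5 follows drift-plus-penalty control [10].

## 3 Problem Formulation

### 3.1 Regime-Switching Queueing Network

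There are $d\ge2$ queues, with backlog $Q_t\in\mathbb R_+^d$ at time $t=0,1,\dots$, and a set $\mathcal A$ of $K$ actions. The action $a$ offers a random transfer $D_{ij}(a)\ge0$ from queue $i$ to destination $j\in\{0,2,\dots,d\}$, where $0$ is the exit. Thus queue 1 receives only external traffic.

If queue $i$ holds less than it is offered, its transfers are reduced by a fixed rule that depends only on its own length and offers. External arrivals $A_i$ are then added. We assume $0\le A_i\le B$ and $\sum_jD_{ij}\le B$, so that $\|Q_{t+1}-Q_t\|_1\le G:=3dB$.

A *regime* $z$ is a joint law of the arrivals and offers. Slot $t$ draws them afresh from the hidden regime $z_t$. The sequence $(z_t)$ is deterministic, has $S_T$ switches up to time $T$, and has segments of length at least $L_{\min}$. The nominal drift of queue $i$ is
$$g_i^{(z)}(a)=\mathbb E\Big[A_i+\sum_jD_{ji}(a)-\sum_jD_{ij}(a)\Big],$$
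extended linearly to distributions $p$ on $\mathcal A$. The controller knows two distinguished actions, $a^+$ and $a^-$.

**Definition 1 (Regular regime).** A regime is *$(\epsilon,\gamma)$-regular* if the following hold.

- **(R1) Slack.** Some $p$ has $g_i(p)\le-\epsilon$ for all $i$.
- **(R2) Queue 1 can be paused and drained.** The action $a^+$ offers queue 1 no service, $g_1(a^+)\ge\gamma$, and $g_1(a^-)\le-\gamma$. Every action $a$ has a paused version $a^\circ$ with $g_1(a^\circ)\ge0$ and $g_i(a^\circ)\le g_i(a)$ for $i\ge2$.
- **(R3) Random arrivals.** The $A_i$ are independent of each other and of the offers, and $\operatorname{Var}A_i\ge\gamma$ for $i\ge2$.

Unless stated otherwise, constants $C,C_1,\dots$ depend only on $(d,K,B,\gamma)$.

### 3.2 Performance Metric and Policy Class

A policy is *stationary* if it draws $a_t$ from a distribution that depends only on $Q_t$. The network is *strongly stable* if
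$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q_t\|_1<\infty .$$
For a known operating cost $c:\mathcal A\to[0,1]$, define
$$J^{(z)}=\min\{c(p):g^{(z)}(p)\le0\},\qquad \mathrm{Reg}(T)=\sum_{t<T}\big(\mathbb E\,c(a_t)-J^{(z_t)}\big).$$
In a single-hop network, no policy that stabilizes regime $z$ has average cost below $J^{(z)}$.

### 3.3 System Instantiations

*Instantiation A: parallel servers.* An action assigns each server to a compatible queue or idles it. Let $a^+$ idle all servers, and let $a^-$ send every compatible server to queue 1. Every regime with positive slack and nonconstant arrivals, independent as in (R3), is then regular for some $\gamma>0$.

*Instantiation B: a two-user downlink.* Each user has independent Bernoulli($\lambda$) arrivals. A visible channel state $H_t$ is i.i.d. uniform on $\{1,2\}$, and one user is served per slot. In regime 1, a transmission to user $i$ succeeds with probability $\mu_+$ if $H_t=i$, and with probability $\mu_-$ otherwise. Regime 2 exchanges $\mu_+$ and $\mu_-$.

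An action is one of the four maps from channel states to users. The action $a^-$ always serves user 1. The action $a^+$ always serves user 2, and it is a paused version of every action.

## 4 Impossibility Results: Monotone Policies and Fast Switching

### 4.1 Impossibility I: Monotone Stationary Policies Fail

In the downlink, let $p_j(q)$ be the probability of serving user 1 when $Q_t=q$ and $H_t=j$. Call the policy *monotone* if $p_j(q_1+1,q_2-1)\ge p_j(q_1,q_2)$ for both $j$ and all $q$ with $q_2\ge1$. Priorities, longest-queue-first, and MaxWeight with any fixed guess of the rates are monotone, given fixed tie-breaking.

**Theorem 1 (No monotone policy stabilizes both regimes).** *Let $\mu_+=1/10$, $\mu_-=0$ and $\lambda=1/21$. Both regimes are regular, and every monotone stationary policy fails to be strongly stable in at least one of them.*

A successful stationary policy must therefore sometimes serve a queue less when that queue is relatively longer.

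*Proof sketch.* At each level of total backlog, monotonicity makes the policy inefficient in one of the two regimes. Flow balance then prevents both invariant laws from being summable. The complete proof is in Appendix A. □

### 4.2 Impossibility II: No Policy Tolerates Dwell Time $o(\epsilon^{-2})$

**Theorem 2 (Dwell-time lower bound).** *Let $0<\epsilon\le1/16$, $\mu_\pm=\frac12\pm4\epsilon$ and $\lambda=\frac14+\epsilon$. Both regimes are $(\epsilon,1/8)$-regular. Let $1\le L\le\epsilon^{-2}/2048$ be an integer. For every history-dependent policy, there is a regime sequence with $L_{\min}\ge L$ under which the network is not strongly stable.*

The policy here may know both regimes and observe the outcome of every transmission it attempts.

*Proof sketch.* Redraw the regime every $L$ slots. A block is too short to identify its regime reliably, so the expected service stays below the arrival rate. The complete proof is in Appendix B. □

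## 5 Algorithm Design: A Mixture of Experts with a Fixed Gate

### 5.1 Technical Difficulties and Design Ideas

**D1 (nowhere to store the active expert).** We give each expert a set point for $Q_1$, and use $a^\pm$ to hold $Q_1$ near it. The length of queue 1 then identifies the active expert.

**D2 (no way to observe a trend).** Each expert owns a tall cell of the state space, with height measuring backlog. Leaving through the top calls the next expert. Leaving through the bottom starts a new search at a lower height.

**D3 (the search moves $Q_1$).** Successive searches move $Q_1$ in opposite directions, so it stays in a bounded range.

**D4 (the slack is unknown).** We use the gate twice. The inner gate is tuned to one slack and absorbs the switches. The outer gate searches over tunings. It can afford to be slow, because a correct tuning remains correct when the regime changes.

### 5.2 Main Algorithm

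**The gate.** The gate is a partition of the $(X,Y)$-plane. For $m\in\mathbb Z$, use the local coordinates $\xi=(-1)^mX$ and $y=Y-2m$. *Tier $m$* is the set
$$0\le y<4,\qquad \xi\ge|y-2|-1 .$$
The tiers cover the plane, and shared boundary points are assigned to the even tier. We call the curve $\xi=|y-2|-1$ the *edge* of the tier, and the direction of increasing $\xi$ *outward*.

A tier with $M\ge2$ cells has spacing $\sigma=1/(4M+4)$ and a core radius $\beta\le\sigma/10$. For $1\le k\le M$, put $\xi_k=\frac34+k\sigma$ and $y_k=3+2k\sigma$. Put $\phi_0=-\infty$, $\phi_M=\infty$, and
$$\phi_k(y)=\xi_k+2\beta-\min\{(y-y_k)^+,\ \sigma/2\}\qquad(1\le k<M).$$
*Cell $(m,k)$* is the part of tier $m$ where $\phi_{k-1}(y)\le\xi<\phi_k(y)$. Its *set point* is $\xi_k$, and its *core* is the interval $|\xi-\xi_k|\le\beta$. Above height $y_k$, the boundary $\phi_k$ sweeps across this core and gives it to the next cell.

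A point is *locked* if it lies in the core of its own cell. Let $\omega(X,Y)\in\{+1,-1\}$ be the direction, along the $X$-axis, from the point to the set point of its cell. To *steer* is to play $a^+$ if $\omega=+1$ and $a^-$ if $\omega=-1$.

Write $v=\|(Q_2,\dots,Q_d)\|_2$.

> **Algorithm 1: Tuned policy $\pi_{n,h,x}$**
>
> Every tier has $M=K^2$ cells, one for each ordered pair of actions, and $\beta=\sigma/10$.
> 1. Set $X=(Q_1-x)/n$ and $Y=v/h$. Let $(a,a')$ be the pair of the current cell.
> 2. If the point is unlocked, steer.
> 3. If it is locked, play $a$ when $X$ is below the set point, and $a'$ otherwise.

For the outer gate, enumerate the pairs of positive integers as $(n_k,h_k)_{k\ge1}$. Put $N=Q_1+v$ and $\nu(N)=\log(N+3)$.

> **Algorithm 2: Universal policy $\pi^\star$**
>
> 1. Set $X=Q_1/\nu(N)-2$ and $Y=\int_0^N\nu(r)^{-2}\,dr$.
> 2. Let $\nu_m$ be the value of $\nu$ at height $Y=2m+2$. Tier $m$ has $M_m=1+\lceil\nu_m^{1/8}\rceil$ cells and core radius $\beta_m=\min\{\sigma_m/10,\ \nu_m^{-1/2}\}$.
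> 3. Find the current cell $(m,k)$, and put $x=\nu_m(2+(-1)^m\xi_k)$.
> 4. If $k=M_m$, play $a^+$ when $Q_1<x$, and $a^-$ otherwise.
> 5. If $k<M_m$, then with probability $1/\nu_m$ play the outward action ($a^+$ for even $m$, $a^-$ for odd $m$). Otherwise follow $\pi_{n_k,h_k,x}$ if locked, and steer if unlocked.

Both policies are stationary, and $\pi^\star$ depends only on $d$, $\mathcal A$ and $a^\pm$. The coin in Line 5 prevents a badly tuned expert from keeping control forever.

## 6 Theoretical Analysis

### 6.1 Preliminaries: Concentration and the Gate

Let $\zeta_1,\zeta_2,\dots$ be adapted, with $|\zeta_t|\le b$ and conditional means at most $-\alpha<0$. Hoeffding's lemma with parameter $\alpha/b^2$ and Ville's maximal inequality give, for all real $u$ and $t_0\ge0$,
$$\Pr\Big(\exists\,t\ge t_0:\ \sum_{r\le t}\zeta_r\ge u\Big)\le\exp\Big(-\frac{\alpha u}{b^2}-\frac{\alpha^2t_0}{2b^2}\Big).\tag{1}$$
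When the drift condition holds only up to a stopping time, we apply (1) with later increments replaced by $-\alpha$.

Write $\Delta X_t=X_{t+1}-X_t$, and let $Z=Y+|X|$.

**Lemma 1 (The gate moves downward).** *For each $\kappa\in(0,1]$ there are $\eta,C_0>0$ with the following property. Let $(X_t,Y_t)$ be an adapted process. Suppose that every tier it can visit has at most $M$ cells and core radius at least $\beta$. Let $\sigma=1/(4M+4)$, $s\le\beta/2$, $1/s\le\tau_0\le\tau$ and $T^*=\lceil C_0M\tau\rceil$. Assume the following at all times $t\le T^*$, conditionally on the past.*

- **(G1)** *$|\Delta X_t|\le s$ and $|\Delta Y_t|\le\eta s/M$. At unlocked times, $\mathbb E[\omega_t\Delta X_t]\ge\kappa s$.*
- **(G2)** *From a locked time, the current cell is left within $\tau$ slots, except with probability $\eta/M$.*
- **(G3)** *Every tier has a cell, called good, with this property. From a time locked in it, except with probability $\eta/M$, the cell is left within $\tau_0$ slots, and until then $Y$ rises by at most $\sigma/2$.*
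- **(G4)** *$M\tau e^{-\eta/(Ms)}+M\tau_0e^{-\eta\beta/s}\le\eta$.*

*Then, with probability at least $0.9$, $Z$ falls by $10$ within $T^*$ slots without first rising by $10$.*

Experts that are not good may behave arbitrarily, as long as they eventually leave their cells.

*Proof sketch.* Control can pass only to the next cell of a tier or to the first cell of an adjacent tier. A search that starts in the first cell cannot get past the good cell, so it ends in the tier below. The complete proof is in Appendix C. □

### 6.2 Main Results: Stability and Tracking

**Lemma 2 (Drift across a switch).** *There are constants $C_1,\dots,C_4$, with $C_2$ an integer, such that the following holds. Let the regimes be $(\epsilon,\gamma)$-regular, and run $\pi_{n,h,x}$ with $n\ge C_1/\epsilon$, $h=C_2n$ and $x\ge2n$. There is an integer $L\le C_3h^2$, independent of $x$ and of the regimes, such that*
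$$\mathbb E[Z_{t+L}-Z_t\mid Q_t]\le-5$$
*whenever $Z_t\ge C_4h^2$ and the slots $t,\dots,t+L-1$ contain at most one switch.*

*Proof sketch.* Arrival noise forces an exit from any cell in $O(h^2)$ slots. Linear programming duality supplies a pair of actions that holds $Q_1$ in place while $v$ falls. Lemma 1 then applies between switches, and a switch costs only a bounded amount of $Z$. The complete proof is in Appendix D. □

**Theorem 3 (Known slack).** *Let $n=\lceil C_1/\epsilon\rceil$. For every sequence of $(\epsilon,\gamma)$-regular regimes with $L_{\min}\ge C/\epsilon^2$, the deterministic stationary policy $\pi_{n,C_2n,2n}$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q_t\|_1\le C\epsilon^{-3}.$$

The proof is in Appendix E. Our main theorem removes the tuning.

**Theorem 4 (One stationary policy attains the optimal switching rate).** *For all $B,\gamma>0$ there is $C=C(d,K,B,\gamma)$ such that the following holds for every $\epsilon>0$. Under $\pi^\star$, every sequence of $(\epsilon,\gamma)$-regular regimes with $L_{\min}\ge C/\epsilon^2$ satisfies*
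$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q_t\|_1^r<\infty$$
*for every initial state and every $r\ge1$.*

By Theorem 2, the order $\epsilon^{-2}$ cannot be improved in the worst case, even with unlimited memory and knowledge of the possible regimes.

*Proof sketch.* By Lemma 2, one fixed entry of the list $(n_k,h_k)$ has negative drift throughout the switching sequence. Its cell is good in every sufficiently high tier of the outer gate. The other cells are left because of the coin or because of arrival noise. Lemma 1 now applies to the outer gate, however many switches occur during a search. The complete proof is in Appendix F. □

**Theorem 5 (Tracking regret of a stationary policy).** *Let the regimes be $(\epsilon,\gamma)$-regular. Suppose that $c(a^\circ)\le c(a)$ for all $a$, and that $c(a^\pm)\le J^{(z)}$ for every regime that occurs. For each $\delta\in(0,1)$ there is a stationary policy, tuned to $(\delta,\epsilon,\gamma,B)$, with the following property. If $Q_0=0$ and $L_{\min}\ge C(\delta\epsilon)^{-2}$, then for every $T$,*
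$$\mathrm{Reg}(T)\le C\delta T+C\epsilon^{-4}\delta^{-5}(S_T+1),\qquad \frac1T\sum_{t<T}\mathbb E\|Q_t\|_1\le C\epsilon^{-3}\delta^{-4}.$$

The hypothesis on $a^\pm$ says that steering one queue costs no more than running the whole network optimally. For fixed $\epsilon$, the choice $\delta=((S_T+1)/T)^{1/6}$ gives regret $O(T^{5/6}(S_T+1)^{1/6})$, provided that $L_{\min}$ meets the corresponding bound.

*Proof sketch.* Give each tier a cost budget proportional to its height. The backlog falls whenever the budget exceeds $J^{(z)}+\delta$, so the budget in use is rarely much larger than $J^{(z)}$. The complete proof is in Appendix G. □

## 7 Conclusion

In a network with one queue that can be paused and drained, a single stationary policy tolerates hidden switching at the best rate available to any controller, up to a constant factor. The backlog can carry all the information that stability requires.

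The results establish what stationary policies can do, and we do not propose these policies for deployment. The constants are large, and Theorem 4 gives no useful numerical backlog bound. Theorem 5 does not cover holding costs or hidden prices, and we do not claim that its exponent is optimal. We leave open whether the known draining action $a^-$ can be dispensed with.

## A Proof of Theorem 1

Serving the favored user gives each queue service rate $1/20$. Both regimes are therefore regular with $\epsilon=\gamma=1/420$.

The probability of a departure in state $q$ is at most $r_1(q)=(1+p_1-p_2)/20$ in regime 1, and at most $r_2(q)=(1+p_2-p_1)/20$ in regime 2. Let $\bar r_z(l)$ be the maximum of $r_z$ on the level $q_1+q_2=l$.

If $r_1(q)>3/40$, then $p_1(q)>\frac12>p_2(q)$. If $r_2(q')>3/40$, then $p_2(q')>\frac12>p_1(q')$. By monotonicity, $q$ and $q'$ cannot lie on the same level. Since also $\bar r_z\le1/10$,
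$$\bar r_1(l)\,\bar r_2(l)\le3/400 .$$

Suppose that both regimes are strongly stable. The time-averaged laws are then tight, so each chain has an invariant probability measure. Let $\rho_z(l)$ be its mass on level $l$.

The level rises with probability at least $\frac9{10}\cdot\frac{41}{441}$. It falls by at most one, and does so with probability at most $\frac{400}{441}\bar r_z$. Flow balance across the cut between $l$ and $l+1$ gives
$$0.09225\,\rho_z(l)\le\bar r_z(l+1)\,\rho_z(l+1).$$
Hence $\rho_1(l)\rho_2(l)$ is positive for large $l$, and it grows by a factor of at least $0.09225^2/0.0075>1.1$ per level. This is impossible. □

## B Proof of Theorem 2

Serving the favored user gives each queue service rate $\frac14+2\epsilon$. Also $g_1(a^+)=\lambda\ge\frac14$, $g_1(a^-)=\lambda-\frac12\le-\frac3{16}$, and $\operatorname{Var}A_i\ge\frac3{16}$. This proves regularity.

Draw an independent uniform regime for each block of $L$ slots, and condition on everything before a given block. Each slot contributes at most $\mathrm{kl}(\mu_+,\mu_-)\le256\epsilon^2$ to the divergence between the two possible laws of the observations. By Pinsker's inequality, their total variation distance is at most $\sqrt{128L\epsilon^2}\le\frac14$ throughout the block.

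The policy therefore picks the favored user with probability at most $5/8$ in each slot. Expected departures are at most $\frac12+\epsilon$ per slot, against expected arrivals of $\frac12+2\epsilon$. So $\mathbb E\|Q_T\|_1\ge\epsilon T$.

The ratio $\|Q_T\|_1/T$ is bounded. By the reverse Fatou lemma, some fixed regime sequence has $\limsup_T\mathbb E\|Q_T\|_1/T\ge\epsilon$. Increments are bounded, so the time averages are unbounded along that sequence. □

## C Proof of Lemma 1

In this appendix constants depend only on $\kappa$, and $\eta$ is chosen last. Requirements that concern times after $T^*$ are declared to hold.

### C.1 Step 1: Unlocked periods are short

Define $U(X,Y)=-\int_0^X\omega(x,Y)\,dx$. It has three properties.

- We have $|X|-2\le U\le|X|$, because $\omega$ points toward $0$ when $|X|\ge1$.
- $U$ is $4M$-Lipschitz in $Y$. For fixed $x$, the value of $\omega$ changes only when an edge or a curve $\phi_k$ passes over $x$. At each height there are at most $2M$ such curves, each 1-Lipschitz in $Y$.
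- At an unlocked point, $U(X+u,Y)-U(X,Y)\le-\omega u$ for $|u|\le s$. At a fixed height, the set point, as a position on the $X$-axis, is nondecreasing in $X$. So $\omega$ stays constant for a distance $\beta$ in the direction $\omega$. In the other direction, $U$ is 1-Lipschitz.

Thus $|\Delta U|\le2s$, and at unlocked times $\Delta U$ has conditional mean at most $-\kappa s/2$.

Let $\ell=\lceil C'/s\rceil$ with $C'$ large, and consider two events.

- **(E1)** Every run of $\ell$ consecutive unlocked slots lowers $U$ by at least $13$.
- **(E2)** No run of consecutive unlocked slots with a common $\omega$ moves $X$ a distance $\sigma/10$ against $\omega$.

By (1), a union bound over starting times, and (G4), these fail with total probability at most $T^*(e^{-1/s}+e^{-\kappa\sigma/(10s)})\le0.02$. Assume both from now on. They have the following consequences.

1. By (E2), $|X_t|\le|X_0|+2$ at all times.
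2. For small $\eta$, $Y$ varies by at most $\sigma/10$ over any $\ell+1$ slots.
3. By time $\ell$, either the process has locked or $Z$ has fallen by $10$.
4. Just after a locked time $U\le1$, and always $U\ge-2$. So every later unlocked run is shorter than $\ell$.

### C.2 Step 2: The possible hand-overs

An *attempt* begins at a locked time and ends when the process first leaves that cell. The first attempt begins at the first locked time. Each later attempt begins at the first locked time at or after the end of its predecessor. A *hand-over* occurs when consecutive attempts are in different cells.

Fix an attempt in cell $(m,k)$. In Steps 2–4, $M$, $\sigma$ and $\beta$ are the values for tier $m$, so $s\le\sigma/20$. Let $t_1$ be the last locked time of the attempt, $t_2$ its end, and $t_3$ the start of the next attempt. Heights during $[t_1,t_3]$ differ by at most $\sigma/10$, and they satisfy $0<y<4$. So only tiers $m$ and $m\pm1$ can be visited.

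Call a core *whole* if it lies entirely in its own cell at all these heights. The process cannot pass a whole core without locking there.

**(i) The outer side.** Let $k<M$. Being locked at $t_1$ implies $1-\xi_k-\beta\le y<y_k+3\beta$. So on $[t_1,t_3]$,
$$1-\xi_k-0.2\sigma\le y\le y_k+0.4\sigma .$$
At these heights the core of cell $(m,k+1)$ is whole.

**(ii) The inner side, near the edge.** Suppose that $|y-2|-1\ge\xi_k-0.4\sigma$ at some time in $[t_1,t_3]$. Then $|y-2|-1\ge\xi_k-0.5\sigma\ge\frac34$ throughout. Since $\phi_{k-1}\le\xi_k-0.8\sigma$, the cells $(m,j)$ with $j<k$ are empty at these heights.

Either $y\le\frac14$, and the adjacent tier is $m-1$, or $y\ge\frac{15}4$, and it is $m+1$. The second case forces $k=M$, by (i). In both cases the local height in the adjacent tier lies in $[\frac74,\frac94]$, so its first core is whole.

**(iii) The inner side, away from the edge.** Otherwise the strip $\xi_k-0.4\sigma\le\xi\le\xi_k-0.2\sigma$ lies in tier $m$, in cells of index at least $k$. Its points are unlocked and steer outward. Crossing it inward would move the process at least $0.2\sigma-s$ against $\omega$, which (E2) forbids.

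The only possible hand-overs are therefore
$$(m,k)\to(m,k+1),\qquad(m,k)\to(m-1,1),\qquad(m,M)\to(m+1,1).\tag{2}$$
Moreover, a hand-over enters its new cell, of index $k'$ say, at local height at most $y_{k'}-1.6\sigma$, measured in the new cell's tier.

### C.3 Step 3: Hand-overs keep occurring

At time $t_1+1$ the process is within $\beta+s\le0.15\sigma$ of $\xi_k$. At times strictly between $t_1$ and $t_2$ it is unlocked, in cell $(m,k)$, and on one side of the core. By (E2), $|\xi-\xi_k|\le0.25\sigma$ at time $t_2$.

We have $\phi_{k-1}\le\xi_k-0.8\sigma$ and, if $k<M$, $\phi_{k+1}\ge\xi_k+0.5\sigma$. So at time $t_2$ the process is either in cell $(m,k+1)$, or in case (ii) and in the first cell of the adjacent tier. In both cases it lies on the inner side of the core of the new cell, and that core is whole.

Call the attempt *decisive* if
$$\omega_{t_2}(X_t-X_{t_2})>|Y_t-Y_{t_2}|$$
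for every $t>t_2$, up to and including the first time that the process locks or $\omega$ changes. Apply (1) to $\zeta=|\Delta Y|-\omega\Delta X$, with $u=0$, $t_0=1$, $b=2s$ and $\alpha=\kappa s/2$. Given the past at $t_2$, the attempt is decisive with probability at least $p_0=1-e^{-\kappa^2/32}$.

The inner boundary of the new cell is the graph of a 1-Lipschitz function of $Y$. After a decisive attempt the process stays ahead of that boundary, and so it locks in the new cell. Every decisive attempt therefore ends in a hand-over.

### C.4 Step 4: A good cell is left downward

Suppose that $(m,k)$ is good and that the attempt starts at height at most $y_k-1.6\sigma$. On the event in (G3), $y\le y_k-\sigma$ up to time $t_3$.

At these heights, all points with $\xi_k+\beta<\xi<\xi_k+2\beta$ are unlocked and steer inward, whether they belong to tier $m$ or to an adjacent tier. Crossing this strip outward requires a run that moves $\beta/2$ against $\omega$. By (1), such a run occurs within $\tau_0+\ell$ slots with probability at most
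$$(\tau_0+\ell)\,e^{-\kappa\beta/(2s)}.\tag{3}$$

If there is no such run, the process does not reach cell $(m,k+1)$. By Step 3, the attempt then ends in case (ii). Since $y<\frac72$, we have $y\le\frac14$. So the next attempt is either in $(m-1,1)$, or again in $(m,k)$ at a height to which this step applies.

### C.5 Step 5: Conclusion

Return to the values of $M$ and $\beta$ in the statement, and let $R=\lceil C''M\rceil$. For large $C''$, (1) shows that at least $10M$ of the first $R$ attempts are decisive, except with probability $0.02$.

By (G2)–(G4), for small $\eta$, the exceptional events in (G2), (G3) and (3) have total probability at most $0.04$ over these attempts. Outside those events, the attempts and their hand-overs finish by time $\ell+R(\tau+\ell)$. This is at most $T^*$ for large $C_0$.

Let $m_0$ be the tier of the first attempt, so that $Y_0\ge2m_0-0.1$. By (2), at most $M$ hand-overs lead to the first cell of tier $m_0-1$ or $m_0+1$. From then on each tier is entered through its first cell. By (2) and Step 4, it is left downward within $M$ hand-overs.

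Thus no attempt is in a tier above $m_0+1$, which gives $Z_t\le Z_0+8.1$. Within $10M$ hand-overs the process locks in tier $m_0-8$, where $Z\le2m_0-11<Z_0-10$. The total failure probability is below $0.1$. □

## D Proof of Lemma 2

First fix one regime and a starting state with $v_0\ge C_5h^3$. We verify Lemma 1 with
$$s=B/n,\qquad\kappa=\gamma/B,\qquad\tau=\tau_0=\lceil C_6h^2\rceil .$$
The constants are chosen in the order $C_2,C_6,C_5,C_1$. Since $\epsilon\le B$, a large $C_1$ makes $n$ large.

### D.1 Step 1: Conditions (G1) and (G4)

Actions other than $a^+$ are played only when $X>-1$, and then $Q_1\ge n\ge B$. So the mean increment of $Q_1$ always equals $g_1(a_t)$. Also $|\Delta Y|\le G/h$. This gives (G1) for large $C_2$. Condition (G4) and the restrictions on $s$ hold for large $n$.

### D.2 Step 2: Every cell is left quickly

Let $i\ge2$ be a longest queue among $2,\dots,d$ at time $0$. For $2T^*=O(h^2)$ slots, whatever happens, $Q_i\ge v_0/(2\sqrt d)\ge B$ and $v\le2v_0$.

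Inside one cell the action is a function of $Q_1$ alone. From a locked time, run that rule for $\tau$ slots, ignoring the boundaries of the cell. Condition on all randomness except the external arrivals to queue $i$, and let $\Sigma$ be their sum.

Queue $i$ is never short of work. So the actions and all other queues do not depend on those arrivals, and the final value of $Q_i$ is a constant plus $\Sigma$. The final value of $v$ increases in $\Sigma$ with slope at least $1/(4\sqrt d)$.

The true process can remain in the cell only if this value of $v$ lies in a given interval of length $4h$. That confines $\Sigma$ to an interval of length $16\sqrt d\,h$. By (R3) and the Berry–Esseen theorem, this has probability at most $Ch/\sqrt\tau$, which is at most $\eta/(2M)$ for large $C_6$. This proves (G2).

### D.3 Step 3: Every tier has a good cell

Let $\hat q=(0,Q_{0,2},\dots,Q_{0,d})/v_0$, and put $f(a)=\langle\hat q,g(a)\rangle$. Mixing the distribution in (R1) with its paused version gives a distribution $p$ with
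$$g_1(p)=0,\qquad g_i(p)\le-\epsilon\quad(i\ge2).\tag{4}$$
Since $\|\hat q\|_1\ge1$, the value $f^*=\min\{f(p):g_1(p)=0\}$ is at most $-\epsilon$.

By linear programming duality there is $\theta$ with $f(a)+\theta g_1(a)\ge f^*$ for all $a$, with equality on the support of a minimizer. Applying this to $a^\pm$ gives $|\theta|\le2G/\gamma$. The support contains actions $a,a'$, possibly equal, with $g_1(a)\ge0\ge g_1(a')$. We show that the cell of $(a,a')$ is good.

Let $u$ be the signed distance of $Q_1$ from the set point, in units of backlog, and let $w=\beta n$. Define $\psi(u)=u^2/w$ for $|u|\le w$, and $\psi(u)=2|u|-w$ otherwise. Fix a constant $\Lambda\ge2G/\gamma$ with $2\Lambda\gamma\ge G+2GB/\gamma+B$, and put
$$\Phi=\langle\hat q,Q\rangle+\theta u+\Lambda\psi(u).$$

A shortage at queue $j$ raises its own mean increment by at most $B$, and raises no other. A queue that is short before time $2T^*$ has $\hat q_j\le3GT^*/v_0\le C/h$. Since $\psi'$ is $(2/w)$-Lipschitz, the conditional mean of $\Delta\Phi$ in the cell is at most
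$$f(a_t)+\theta g_1(a_t)+\Lambda\psi'(u)g_1(a_t)+\Lambda B^2/w+C/h .$$

In the core, the first two terms sum to $f^*$ and the third is nonpositive. Outside the core, the third term is at most $-2\Lambda\gamma$, so the first three sum to at most $-B\le-\epsilon$. For large $C_1$, the drift is therefore at most $-\epsilon/2$ throughout the cell. Also $|\Delta\Phi|\le C$.

It remains to compare $\Phi$ with $v$. The term $\theta u+\Lambda\psi(u)$ is at least $-\Lambda w$ everywhere, and at most $2\Lambda w$ in the core. The component of $(0,Q_{t,2},\dots,Q_{t,d})$ orthogonal to $\hat q$ has norm at most $Gt$, so
$$0\le v_t-\langle\hat q,Q_t\rangle\le(2GT^*)^2/v_0 .$$
From a locked time, the rise of $v$ thus exceeds the rise of $\Phi$ by at most $3\Lambda w+(2GT^*)^2/v_0$. This is at most $\sigma h/4$ for large $C_2$ and $C_5$.

By (1), $\Phi$ rises by $\sigma h/4$ before the cell is left with probability at most $e^{-\epsilon h/C}$. This is at most $\eta/(2M)$ for large $C_1$. Together with Step 2, this proves (G3).

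### D.4 Step 4: A window with one switch

Put $L=6T^*$. If $|X_t|>1+Ls$, the policy steers toward $X=0$ during the whole window. The mean change of $Z$ is then at most $-L(\gamma/n-G/h)\le-5$.

Otherwise, for large $C_4$, the condition $Z_t\ge C_4h^2$ ensures that $v\ge C_5h^3$ throughout the window. Divide the window into rounds. A round is *completed* when $Z$ has moved by $10$ or $T^*$ slots have passed. It is *cut off* if the switch or the end of the window comes first. Each round changes $Z$ by at most $11$. There are at least six rounds, and at most two are cut off.

Until it is cut off, a round coincides with a process whose regime is frozen. By Lemma 1, it is completed without a fall of $10$ with conditional probability at most $0.1$. Its change is at most $-10$, plus $21$ if it fails in this way or is cut off. Summing over the rounds gives
$$\mathbb E[Z_{t+L}-Z_t\mid Q_t]\le6(-10+2.1)+2\cdot21<-5 .\qquad\square$$

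## E Proof of Theorem 3

We have $L\le C/\epsilon^2$, so every window of $L$ slots contains at most one switch. Over such a window, $Z$ changes by at most $2Ls\le Ch$.

Let $W=((Z-C_4h^2)^+)^2$. Lemma 2 gives
$$\mathbb E[W_{t+L}-W_t\mid Q_t]\le-10\,(Z_t-C_4h^2)^++Ch^2 .$$
Summing over $t=0,L,2L,\dots$ shows that the limiting time average of $\mathbb EZ_t$ is at most $Ch^2$. Finally, $\|Q\|_1\le2n+\sqrt d\,hZ$ and $h\le C/\epsilon$. □

## F Proof of Theorem 4

Let $n=\lceil C_1/\epsilon\rceil$ and $h=C_2n$. Take $L\le C/\epsilon^2$ from Lemma 2, and assume $L_{\min}\ge L$. Let $k^*$ be the index of $(n,h)$ in the enumeration. In the rest of this appendix, constants may depend on $\epsilon$.

Start $\pi^\star$ at any time, from a state with $N=N_0$, and put $\nu=\nu(N_0)$. All estimates are as $N_0\to\infty$. They are uniform in the starting time, the starting state and the regime sequence. We verify Lemma 1 with
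$$M=\lceil2\nu^{1/8}\rceil,\quad\beta=\tfrac12\nu^{-1/2},\quad s=\frac{2B}\nu,\quad\kappa=\frac\gamma{4B},\quad\tau_0=\lceil\nu^3\rceil,\quad\tau=\lceil e^{\nu^{2/3}}\rceil .$$

### F.1 Step 1: Conditions (G1) and (G4)

We have $T^*=N_0^{o(1)}$. So for $2T^*$ slots, both $\nu(N_t)$ and the value $\nu_m$ of every tier visited equal $\nu+o(1)$. In units of $Q_1$, the set point of a cell is $x+o(1)$, with $x$ as in Line 3. Its core has radius $(1+o(1))\sqrt\nu$. In particular, the rule in Line 4 agrees with steering at unlocked points.

Since $Q_1\le N$ and $\nu'(N)\le1/N$,
$$\Delta X=\Delta Q_1/\nu+o(1/\nu),\qquad|\Delta Y|=O(\nu^{-2}).$$
At an unlocked point the policy steers with probability at least $1-2/\nu$. It steers with $a^-$ only when $X>-1$, and then $Q_1\ge B$. This gives (G1).

The two terms in (G4) are $\exp(O(\nu^{2/3})-\Omega(\nu^{7/8}))$ and $\nu^{O(1)}\exp(-\Omega(\sqrt\nu))$. Both tend to zero.

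### F.2 Step 2: Every cell is left

*The last cell of a tier.* Here the action depends only on $Q_1$, and at a locked time $v\ge N_0/2$. Remaining in the tier confines $N$ to an interval of length $O(\nu^2)$. The argument of Appendix D.2 applies, because the Berry–Esseen theorem does not require identically distributed summands. The process stays for $\tau$ slots with probability $O(\nu^2/\sqrt\tau)$.

*The other cells.* Start anywhere in cell $(m,k)$ with $k<M_m$. The cell lies in $-1\le\xi<\xi_k+2\beta_m$, and steering is outward while $\xi<\xi_k-\beta_m$. By (1), with probability at least $\frac12$ the process leaves the cell or reaches $\xi\ge\xi_k-\beta_m$ within $C\nu$ slots.

With probability at least $(2\nu)^{-C\sqrt\nu}$, the next $C\sqrt\nu$ coins all choose the outward action. Given this, (1) shows that with probability at least $\frac12$ the process leaves the cell, since an advance of $3\beta_m$ suffices.

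So each block of $O(\nu)$ slots produces an exit with conditional probability at least $\exp(-\nu^{0.6})$. There are $\Omega(\tau/\nu)$ such blocks in $\tau$ slots, and (G2) follows.

### F.3 Step 3: Cell $k^*$ is good

For large $\nu$ we have $k^*<M_m$ and $x\ge2n$. The policy $\pi_{n,h,x}$ plays $a^+$ when $Q_1<x-n$ and $a^-$ when $Q_1>x+n$. It therefore agrees with steering at the unlocked points of the outer cell $(m,k^*)$. Throughout that cell, $\pi^\star$ equals $\pi_{n,h,x}$ except when the coin intervenes.

From a locked time, run this rule for $\tau_0$ slots, ignoring the boundaries of the cell. Let $Z'=v/h+|Q_1-x|/n$. Since $v\ge N_0/3$ throughout, Lemma 2 applies to every window of $L$ slots.

The coin intervenes in a window with probability at most $2L/\nu$, and the change of $Z'$ over a window is bounded. So the conditional mean change per window is at most $-4$. By (1), except with probability $e^{-\Omega(\nu)}$, $Z'$ never rises by more than $\nu$ and has fallen by $\nu^{2.5}$ after $\tau_0$ slots.

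We always have $N\le hZ'+x$, with $x=O(\nu)$. At the locked starting time, $hZ'\le N+O(\sqrt\nu)$. So $N$ rises by $O(\nu)$, and $Y$ rises by $O(1/\nu)\le\sigma/2$. By time $\tau_0$, $Y$ has fallen by $\Omega(\sqrt\nu)>4$, so the true process has left the cell. This proves (G3).

### F.4 Step 4: Moments

Note that $N/\nu(N)^2\le Z\le2N+2$. One-slot changes of $Z$ are bounded, and they tend to zero as $N\to\infty$.

Choose $\bar Z$ so large that Steps 1–3 apply and $T^*\le Z$ whenever $Z\ge\bar Z$. Divide time into rounds. A round that starts with $Z\ge\bar Z$ lasts until $Z$ has moved by $10$ or $T^*$ slots have passed. Every other round lasts one slot.

By Lemma 1, a round of the first kind changes $Z$ by at most $11$ in absolute value, and by at most $-7.9$ in mean. Fix $r\ge1$. For every round with starting value $Z$, Taylor's theorem and the bound on the length of the round give
$$\mathbb E[\text{change of }Z^{r+2}]\le C_r-Z^{r+1},\qquad\sum_{t\text{ in the round}}Z_t^r\le C_r(1+Z^{r+1}).$$

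The first $T$ rounds cover the first $T$ slots. Summing over them yields
$$\sum_{t<T}\mathbb EZ_t^r\le C_r'\,(T+Z_0^{r+2}).$$
Since $\|Q\|_1\le\sqrt d\,N\le C(1+Z^2)$ and $r$ is arbitrary, the theorem follows. □

## G Proof of Theorem 5

### G.1 Step 1: The policy

Take $n=\lceil C_1/(\delta\epsilon)\rceil$, $h=C_2n$, $x=2n$ and $L$ as in Lemma 2, with the constants for $K^2$ actions. Put $V=h^2/\delta$, and give tier $m$ the budget
$$b_m=\max\{c(a^+),\ c(a^-),\ 2m/V\}.$$
The polytope $\{p:c(p)\le b_m\}$ has at most $K^2$ vertices. Run Algorithm 1 with these vertices as the actions of tier $m$, repeating some of them to make exactly $K^2$.

### G.2 Step 2: Drift and backlog

Appendix D.2 is unaffected by randomized actions, since we may condition on their coins. Appendix D.3 concerns one tier at a time. It needs only that the convex hull of that tier's actions contains $a^\pm$ and a distribution satisfying (4).

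Mix a minimizer for $J^{(z)}$, with weight $1-\delta$, and the distribution in (R1), with weight $\delta$. The result has all drifts at most $-\delta\epsilon$ and cost at most $J^{(z)}+\delta$. Pausing does not raise the cost. So (4) holds with slack $\delta\epsilon$ in every tier with $b_m\ge J^{(z)}+\delta$.

Put $Z^{(z)}=V(J^{(z)}+\delta)+C_7h^2$ with $C_7$ large. Appendix D then gives drift at most $-5$ over a window spent in regime $z$, provided that $Z_t\ge Z^{(z)}$. The same holds for a window with one switch if $Z_t\ge2V+C_7h^2$.

Apply the argument of Appendix E with this last threshold. From $Q_0=0$, it bounds the average backlog over every horizon by $Ch(V+h^2)\le C\epsilon^{-3}\delta^{-4}$.

### G.3 Step 3: Regret

Let $\chi(u)=\min\{1,u^+/V\}$ and $\chi_t=\chi(Z_t-Z^{(z_t)})$. In tier $m$ the expected cost is at most $b_m\le\max\{J^{(z_t)},Z_t/V\}$. So the regret of slot $t$ is at most $\mathbb E\chi_t+C\delta$.

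Define $W_t=\int_0^{Z_t-Z^{(z_t)}}\chi(u)\,du$. Then $W_t\ge0$ and $W_0=0$. The function $\chi$ is $(1/V)$-Lipschitz, and $Z$ changes by at most $Ch$ in a window. So if the regime is constant on $[t,t+L]$, then
$$\mathbb E[W_{t+L}-W_t\mid Q_t]\le-5\chi_t+Ch^2/V=-5\chi_t+C\delta,$$
and $\chi$ varies by at most $C\delta$ during that window.

At most $S_T$ of the complete windows contain a switch. Each of these raises $W$ by at most $Ch+V\le CV$ and has regret at most $L$. The final incomplete window also has regret at most $L$. Summing over the windows gives
$$\mathrm{Reg}(T)\le C\delta T+CLV(S_T+1).$$
Since $LV\le Ch^4/\delta\le C\epsilon^{-4}\delta^{-5}$, the proof is complete. □
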